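# A Short Proof of the Performance Bound for Multi-time Scale Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the performance bound of Chang, Fard, Marcus and Shayman for multi-time scale Markov Decision Processes (MMDPs). The bound concerns a model with bounded rewards, discount factor $\gamma<1$, and an initialization function that does not depend on the lower level policy. If an upper level decision rule is greedy for a $\kappa$-accurate reward and an $\epsilon$-accurate value function, then its value under the approximate reward is within $(2\gamma\epsilon+\kappa)/(1-\gamma)$ of the optimal value. Our proof consists of one identity and a telescoping sum, and gives both sides of the bound at once. The same identity proves the average reward bound whenever the average reward optimality equation has a bounded solution. For finite models we also prove the multi-level optimality equations directly.

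**Keywords:** Markov decision process, multi-time scale, greedy decision rule, performance bound

## 1 Introduction

In many control systems a slow decision maker sets the conditions under which a fast decision maker operates. Chang, Fard, Marcus and Shayman [2] modeled such systems as MMDPs, where one reward of the upper level is the value of a whole finite-horizon problem at the lower level. An approximate solution therefore carries two errors, one in the lower level value and one in the upper level value function.

This paper is about Theorem 3.1 of [2], which bounds the joint effect of these errors. We regard it as the main theorem of that work, since the other three theorems are obtained there by appeal to existing MDP results. Its original proof expands an inequality repeatedly along the trajectory, collects two series of error terms, and then argues again for the opposite sign. Shorter proofs are known for exact rewards (see, e.g., [1] [10] [11]), and they can be adapted to approximate rewards.

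We replace these arguments by one observation. After the same term is added to both sides, *the definition of the greedy rule becomes the optimality equation with each term perturbed by at most $\kappa+2\gamma\epsilon$*. The reward collected by the rule is then uniformly close to a reward whose sum telescopes to the optimal value. The proof needs no contraction mapping, no optimal decision rule, and no equation for the value of the greedy rule. Its tools are classical, and our contribution is the shorter argument.

Section 2 recalls the model and proves its optimality equations, so that no result of [2] is assumed. Section 3 proves the bound, and can be read with only Equations (3) and (6) at hand. We compare the proof with earlier ones in Section 4, give two examples in Section 5, and conclude in Section 6.

## 2 Multi-time Scale MDP

We use the two time-scale model, for which the theorems of [2] are stated.

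### 2.1 Model description

The upper level has finite state and action spaces $I$ and $\Lambda$, transition probabilities $P^u(j|i,\lambda)$, and immediate reward $\mathcal I^u(i,\lambda)$. The lower level has finite state and action spaces $X$ and $A$, transition probabilities $P^l(y|x,a,i,\lambda)$, and reward $R^l(x,a,i,\lambda)$. The pair $(i,\lambda)$ stays fixed during an epoch of $T$ lower level steps. We put $S=X\times I$.

A *policy* is a sequence $\pi=(\phi_0,\dots,\phi_{T-1})$ of maps $X\to A$, and $\Pi$ is the set of policies. An epoch that starts at $s=(x,i)$ and uses $\lambda$ and $\pi$ earns

$$R^u(s,\lambda,\pi)=E\left\{\sum_{k=0}^{T-1}\alpha^kR^l(x_k,\phi_k(x_k),i,\lambda)\right\}+\mathcal I^u(i,\lambda),\qquad x_0=x,\quad 0<\alpha\le1. \tag{1}$$

The next epoch starts at $(y,j)$ with probability $\mathcal P^T_{xy}(i,\lambda,\pi)P^u(j|i,\lambda)$, where the first factor is the probability that $x_T=y$.

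A *decision rule pair* $p=(d^u,d^l)$ consists of maps $d^u:S\to\Lambda$ and $d^l:I\times\Lambda\to\Pi$. At $s=(x,i)$ it uses $\lambda=d^u(s)$ and $\pi=d^l(i,\lambda)$. This determines a reward $r_p$ and a transition matrix $P_p$ on $S$. The discounted and average values of $p$ are

$$V^p=\sum_{n=0}^\infty\gamma^nP_p^nr_p\quad(0<\gamma<1),\qquad J^p=\lim_{H\to\infty}\frac1H\sum_{n=0}^{H-1}P_p^nr_p. \tag{2}$$

The limit exists because the Cesàro means of the powers of a finite stochastic matrix converge [8, Appendix A]. The optimal values are $V^*=\max_pV^p$ and $J^*=\max_pJ^p$.

Maxima and inequalities of functions are pointwise, and $\|\cdot\|$ is the sup-norm. For any transition kernel $P$, any bounded $W$, and $0<\gamma\le1$, we have $\|PW\|\le\|W\|$ and the telescoping sum

$$\sum_{n=0}^{H-1}\gamma^nP^n(W-\gamma PW)=W-\gamma^HP^HW. \tag{3}$$

For $\gamma<1$ the right side tends to $W$ as $H\to\infty$.

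### 2.2 Optimality equations

For a function $W$ on $S$, define

$$\Theta W(x,i)=\max_{\lambda\in\Lambda}\max_{\pi\in\Pi}\left\{R^u((x,i),\lambda,\pi)+\gamma\sum_{y\in X}\sum_{j\in I}\mathcal P^T_{xy}(i,\lambda,\pi)P^u(j|i,\lambda)W(y,j)\right\}. \tag{4}$$

We write $\Phi$ for this operator when $\gamma=1$. A maximizing $\pi$ in Equation (4) may depend on $x$, whereas $d^l(i,\lambda)$ may not. Backward induction shows that this restriction costs nothing.

**Lemma 2.1** *Let $0<\gamma\le1$ and let $W$ be a function on $S$. Every pair $p$ satisfies $r_p+\gamma P_pW\le\Theta W$, and some pair gives equality at all states.*

**Proof:** The inequality is immediate from Equation (4). For equality, fix $i$ and $\lambda$. Put $w_T(y)=\gamma\sum_jP^u(j|i,\lambda)W(y,j)$ and, for $k=T-1,\dots,0$,

$$w_k(x)=\max_{a\in A}\left\{\alpha^kR^l(x,a,i,\lambda)+\sum_{y\in X}P^l(y|x,a,i,\lambda)w_{k+1}(y)\right\}.$$

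Let $d^l(i,\lambda)$ take a maximizing action at every $k$ and $x$. Under any policy,

$$E\{\alpha^kR^l(x_k,\phi_k(x_k),i,\lambda)+w_{k+1}(x_{k+1})\}\le E\{w_k(x_k)\},$$

with equality under $d^l(i,\lambda)$. Summing over $k$ shows that the expression maximized in Equation (4) is at most $w_0(x)+\mathcal I^u(i,\lambda)$, and that $d^l(i,\lambda)$ attains this value for every $x$. Finally, let $d^u(x,i)$ be a $\lambda$ for which this value is largest. ∎

**Theorem 2.1** *Let $0<\gamma<1$. Then $V^*$ is the unique solution of $W=\Theta W$. A pair $p$ achieves $V^*$ at all states if and only if $r_p+\gamma P_pV^*=\Theta V^*$, and such a pair exists.*

**Proof:** By Equations (2) and (3), for all $p$ and $W$,

$$V^p-W=\sum_{n=0}^\infty\gamma^nP_p^n(r_p+\gamma P_pW-W). \tag{5}$$

Suppose that $W=\Theta W$. By Lemma 2.1, the function in parentheses is nonpositive for every pair and zero for some pair. Hence $W=V^*$, and $V^p=V^*$ exactly when that function is zero.

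It remains to find a solution. Among the finitely many pairs, choose $q$ maximizing $\sum_sV^q(s)$, and put $W=V^q$. Then $W=r_q+\gamma P_qW\le\Theta W$. For a pair $p$ giving equality in Lemma 2.1, Equation (5) yields $V^p-W\ge\Theta W-W\ge0$. The sum of $V^p-W$ over $S$ is nonpositive by the choice of $q$, so $\Theta W=W$. ∎

In [2] an optimal pair is assembled from maximizers chosen separately at each state. That recipe needs consistent choices, such as those of Lemma 2.1. Section 5.2 shows that arbitrary choices can fail.

**Theorem 2.2** *If $g+\zeta=\Phi\zeta$ for a constant $g$ and a function $\zeta$ on $S$, then $J^*\equiv g$, and some pair achieves this value at all states.*

**Proof:** By Lemma 2.1, $r_p\le g+\zeta-P_p\zeta$ for every $p$, with equality for some $p$. Apply $\frac1H\sum_{n<H}P_p^n$. By Equation (3) the right side becomes $g+(\zeta-P_p^H\zeta)/H$, which tends to $g$. ∎

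### 2.3 Initialization function

The performance bound concerns the variant in which the first lower level state of the next epoch is drawn from a distribution $\delta'(x,i,\lambda)$ that does not depend on the policy. Define

$$P_\lambda W(x,i)=\sum_{y\in X}\sum_{j\in I}\delta'(x,i,\lambda)[y]\,P^u(j|i,\lambda)W(y,j),\qquad R^*_\lambda(s)=\max_{\pi\in\Pi}R^u(s,\lambda,\pi).$$

As in [2], $\hat V^*$ denotes the solution of

$$\hat V^*=\max_{\lambda\in\Lambda}\{R^*_\lambda+\gamma P_\lambda\hat V^*\}. \tag{6}$$

Lemma 2.1 holds for this variant: take $w_T=0$ and let $d^u$ maximize $R^*_\lambda+\gamma P_\lambda W$. The proof of Theorem 2.1 then shows that $\hat V^*$ exists, is unique, and is the optimal value.

## 3 Solving MMDPs Approximately

Chang *et al.* note that their bound extends to Borel state spaces, and we keep this generality. In this section $S$ may be any measurable space and the $P_\lambda$, $\lambda\in\Lambda$, any transition kernels on it. Real functions are bounded and measurable, decision rules are measurable, and $\hat V^*$ is a solution of Equation (6).

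For a decision rule $d:S\to\Lambda$, the subscript $d$ means that $\lambda=d(s)$ is used at state $s$. For example, $P_dW(s)=P_{d(s)}W(s)$.

### 3.1 Discounted reward

Let $0<\gamma<1$, let $\hat R_\lambda$ approximate $R^*_\lambda$, and let $U$ approximate $\hat V^*$. Let $d$ be any upper level decision rule that is greedy for these approximations, that is,

$$\hat R_d+\gamma P_dU=\max_{\lambda\in\Lambda}\{\hat R_\lambda+\gamma P_\lambda U\}. \tag{7}$$

Its value under the approximate reward is $\hat V=\sum_{n\ge0}\gamma^nP_d^n\hat R_d$. The following is Theorem 3.1 of [2].

**Theorem 3.1** *If $\|R^*_\lambda-\hat R_\lambda\|\le\kappa$ for all $\lambda$ and $\|\hat V^*-U\|\le\epsilon$, then*

$$\|\hat V^*-\hat V\|\le\frac{2\gamma\epsilon+\kappa}{1-\gamma}.$$

**Proof:** Write $V=\hat V^*$. Adding $\gamma P_d(V-U)$ to both sides of Equation (7) gives

$$\hat R_d+\gamma P_dV=\max_{\lambda\in\Lambda}\{R^*_\lambda+\gamma P_\lambda V+e_\lambda\},\qquad e_\lambda:=\hat R_\lambda-R^*_\lambda+\gamma(P_\lambda-P_d)(U-V). \tag{8}$$

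Here $|e_\lambda|\le\kappa+2\gamma\epsilon$, and without the $e_\lambda$ the maximum is $V$ by Equation (6). Hence $\hat R_d$ is within $\kappa+2\gamma\epsilon$ of $V-\gamma P_dV$. The map $\sum_{n\ge0}\gamma^nP_d^n$ sends the first of these functions to $\hat V$, sends the second to $V$ by telescoping, and multiplies distances by at most $1/(1-\gamma)$. ∎

We remark that Equation (8) gives slightly more, because the error in $U$ enters only through the difference between two actions at the same state. Let

$$\tau=\sup_{s,\lambda,\lambda',B}|P_\lambda(s,B)-P_{\lambda'}(s,B)|\le1,$$

where $B$ ranges over the measurable subsets of $S$. Let $V_{\rm true}=\sum_{n\ge0}\gamma^nP_d^nR^*_d$ be the value of $d$ under the exact reward.

**Corollary 3.1** *Under the hypotheses of Theorem 3.1,*

$$-\frac{\kappa}{1-\gamma}\le\hat V^*-\hat V\le\frac{2\gamma\tau\epsilon+\kappa}{1-\gamma}\qquad\text{and}\qquad0\le\hat V^*-V_{\rm true}\le\frac{2\gamma\tau\epsilon+2\kappa}{1-\gamma}.$$

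**Proof:** The signed measure $P_\lambda(s,\cdot)-P_d(s,\cdot)$ has total variation norm at most $2\tau$. Thus $|e_\lambda|\le\kappa+2\gamma\tau\epsilon$, and the preceding proof gives the first upper bound. Equation (6) gives $R^*_d\le\hat V^*-\gamma P_d\hat V^*$, so $V_{\rm true}\le\hat V^*$ by telescoping. The other two inequalities follow from these and $\|\hat V-V_{\rm true}\|\le\kappa/(1-\gamma)$. ∎

### 3.2 Average reward

Suppose that a constant $\hat g$ and a bounded function $\hat\zeta$ satisfy

$$\hat g+\hat\zeta=\max_{\lambda\in\Lambda}\{R^*_\lambda+P_\lambda\hat\zeta\}. \tag{9}$$

Theorem 3.2 of [2] is stated for such a solution under an ergodicity condition. We need only the solution. Let $d$ satisfy Equation (7) with $\gamma=1$, and put $\hat J_H=\frac1H\sum_{n<H}P_d^n\hat R_d$.

**Theorem 3.2** *Assume Equation (9). If $\|R^*_\lambda-\hat R_\lambda\|\le\kappa$ for all $\lambda$ and $\|\hat\zeta-U\|\le\epsilon$, then for every $H\ge1$,*

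$$\|\hat g-\hat J_H\|\le2\epsilon+\kappa+\frac{2\|\hat\zeta\|}{H}.$$

*In particular, $|\hat g-\hat J|\le2\epsilon+\kappa$ wherever $\hat J=\lim_H\hat J_H$ exists, which is everywhere if $S$ is finite.*

**Proof:** Equation (8) holds with $\gamma=1$ and $V=\hat\zeta$, and without the $e_\lambda$ its maximum is $\hat g+\hat\zeta$. Hence $\hat R_d$ is within $\kappa+2\epsilon$ of $\hat g+\hat\zeta-P_d\hat\zeta$. Apply $\frac1H\sum_{n<H}P_d^n$ and use Equation (3). ∎

## 4 Related Works

We now compare the proof of Theorem 3.1 with the earlier arguments known to us. Let $\Theta'W=\max_\lambda\{R^*_\lambda+\gamma P_\lambda W\}$.

Chang *et al.* [2] use $\Theta'U$ as an intermediate function. They compare it with $\hat V^*$ by contraction. They then compare it with $\hat V$ by passing from $U$ to $\hat V^*$ to $\Theta'U$ at every time step, once for each sign. Equation (8) removes $U$ before any time step is taken, so this iteration disappears.

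Singh and Yee [11], sharpening a result of Bertsekas, proved the loss bound $2\gamma\epsilon/(1-\gamma)$ for exact rewards. They select a state of largest loss in a finite state space and compare an optimal action with the greedy action there. Their extension to approximate rewards measures the loss under the exact reward, as in the second part of Corollary 3.1. Our proof selects neither a state nor an optimal action.

The shortest standard proof is the contraction argument of Bertsekas and Tsitsiklis [1, Proposition 6.1], a version of which appears in the 2026 survey [9]. With $Q_dW=\hat R_d+\gamma P_dW$, its adaptation to approximate rewards reads

$$\begin{aligned}\|\hat V^*-\hat V\|&\le\|\Theta'\hat V^*-\Theta'U\|+\|\Theta'U-Q_dU\|+\|Q_dU-Q_d\hat V^*\|+\|Q_d\hat V^*-Q_d\hat V\|\\&\le\gamma\epsilon+\kappa+\gamma\epsilon+\gamma\|\hat V^*-\hat V\|.\end{aligned}$$

This rests on three preliminary facts: $\Theta'$ is a contraction, $Q_d$ is a contraction, and $Q_d\hat V=\hat V$. It compares maxima twice and ends with an inequality that must be solved for the unknown and is vacuous at $\gamma=1$. Our proof compares maxima once and replaces the three facts by Equation (3). Its key identity is unchanged at $\gamma=1$. The contraction argument is already short, so the saving over it is a few steps, much less than the saving over [2].

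The closest works in spirit use normalization. Mustafin *et al.* [6] transform the rewards so that the optimal value becomes zero, and bound the loss of a rule by its smallest transformed reward. The paper [10] applies this to greedy rules with exact rewards, for both criteria, by comparing the greedy action with an optimal one. Equation (8) needs neither the transformation nor its invariance properties. It also includes the reward error and covers both signs, which is necessary here because $\hat V$ may exceed $\hat V^*$.

The telescoping step is not new. It underlies potential-based reward shaping [7] and the performance difference lemma [4], and passing from a one-step residual to a value error is standard [12]. In Section 2.2, Lemma 2.1 is ordinary backward induction [8], and the existence argument is Howard's policy improvement [3]. Kaza *et al.* [5] derive optimality equations for a related two time-scale model by contraction.

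## 5 Example Problems

### 5.1 Attaining the bounds

The following example adds a reward error to the kind of two-state example used for exact rewards in [1]. Let $X$ and $A$ be singletons, and let $I$ and $\Lambda$ be copies of $\{0,1\}$. Action $\lambda$ moves the upper level to state $\lambda$. Take $R^*_\lambda(i)=\kappa+2\epsilon i$ and $\hat R_\lambda(i)=2\epsilon i$.

With $c=(2\gamma\epsilon+\kappa)/(1-\gamma)$, the solution of Equation (6) is $\hat V^*(i)=c+2\epsilon i$. The constant $U=c+\epsilon$ is within $\epsilon$ of it and makes every rule greedy. For $d\equiv0$ we get $\hat V(0)=0$, so Theorem 3.1 holds with equality. If instead $\hat R_\lambda=R^*_\lambda+\kappa$ and $d\equiv1$, then $\hat V^*-\hat V=-\kappa/(1-\gamma)$, which is the first lower bound in Corollary 3.1.

For the average reward case, keep $\hat R_\lambda(i)=2\epsilon i$. Equation (9) is solved by $\hat g=2\epsilon+\kappa$ and $\hat\zeta(i)=2\epsilon i$. With $U\equiv\epsilon$ and $d\equiv0$ we get $\hat J=0$, so the limiting bound of Theorem 3.2 is also attained.

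### 5.2 Choosing lower level maximizers

Theorem 2.1 of [2] takes a maximizing policy $(\phi^x_k)$ for each initial state $x$ and sets $\phi_k(x)=\phi^x_k(x)$. To see that the choice matters, let $I$ and $\Lambda$ be singletons, let $X$ and $A$ be copies of $\{0,1\}$, and let $T=2$. The lower level moves from $x$ to $1-x$ under either action, with $R^l=a$ and $\mathcal I^u=0$. Then $V^*=(1+\alpha)/(1-\gamma)$.

The policy with $\phi_0^x\equiv1$, $\phi_1^x(1-x)=1$ and $\phi_1^x(x)=0$ is a maximizer at $x$, because its one bad entry is never used from $x$. The assembled policy, however, has $\phi_1\equiv0$ and value only $1/(1-\gamma)$. The maximizers of Lemma 2.1 do not depend on $x$, and so avoid this problem.

## 6 Concluding Remarks

We proved the MMDP performance bound, with its original hypotheses and constant, by rewriting the greedy condition as a perturbed optimality equation. The same identity covers the discounted and average reward criteria.

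As in [2], the benchmark is the optimal value for a policy-independent initialization function $\delta'$. If $\delta'$ only approximates a policy-dependent initialization, the error of that replacement must be bounded separately.
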